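\documentclass{article}

\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}

\title{A necessary and sufficient condition for uniqueness in ergodic mean-field games with two-sided singular controls, over all regime-switching L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ergodic mean-field game in which a player steers a real process up and down at proportional costs, pays a smooth running cost that is strictly convex in the state, and interacts with the population through finitely many moments of its stationary law. We determine exactly when there is at most one reflecting equilibrium for every driving noise. Here a noise is a L\'evy process with finite mean, possibly modulated by a finite Markov chain. The condition is a form of displacement monotonicity in which the displacement may be replaced by any increasing function of it, and it is equivalent to a pointwise inequality. Whenever it fails, we construct a regime-switching compound Poisson noise with two equilibria. For L\'evy processes without regimes and quadratic costs we prove that the optimal stationary laws are ordered in the convex sense. For the cost $h(y)x^2$, with $h$ positive and continuous, and the moment $|x|^k$, $k\geq1$, it follows that uniqueness holds for every L\'evy process if and only if $y^{1/k}h(y)$ is strictly increasing. Finally, under either condition and for a continuous marginal cost, every bounded family of discounted equilibria converges in law as the discount vanishes.
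\end{abstract}

\section{Introduction}\label{S:intro}

A \emph{mean-field game}, or MFG, replaces the opponents of a player in a large stochastic game by their distribution; see \cite{LL} and \cite{CD}. The model yields a definite prediction when its equilibrium is unique, and uniqueness is usually deduced from a monotonicity property of the cost. The best known are the condition of \cite{LL} and \emph{displacement monotonicity}, see \cite{Ahuja} and \cite{GMMZ}. Further conditions are introduced and compared in \cite{GM}. They are all sufficient conditions, and their appeal is that they can be checked without solving the game. It is natural to ask what the weakest condition of this kind is.

We answer this question for \emph{ergodic games of two-sided singular control} with additive noise. Such games model populations of inventories, cash reserves or production capacities that are adjusted at proportional costs. Uniqueness for stationary games of singular control has been obtained in \cite{CDF}, in \cite{DFT} under regime switching, and in \cite{FLRS} for interventions at Poisson times. These proofs rest on the monotonicity of the optimal barriers in the mean-field parameter. \cite{CMO} prove uniqueness for particular families of costs. All four works concern diffusions, and their state-dependent coefficients are not covered here.

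Our starting point is \cite{Oliu}, which builds on the control problems of \cite{MO}. There the noise is a L\'evy process. Discounted and ergodic equilibria are shown to exist, a sequence of discounted equilibria is shown to converge to an ergodic one, and an example shows that there can be several discounted equilibria. No general uniqueness criterion is given. For two-sided jumps neither the barriers nor the stationary law are explicit in general, so a criterion that involves only the cost is especially useful.

We prove three results, for running costs that are strictly convex and continuously differentiable in the state.
\begin{itemize}
\item Theorem \ref{T:main} gives a condition on the cost, called \emph{threshold monotonicity}. It is necessary and sufficient for the ergodic game to have at most one reflecting equilibrium for every L\'evy process with finite mean, with or without regime switching. It is implied by the Lasry--Lions condition, by strict displacement monotonicity and by the order hypothesis behind monotone barriers. It also holds in examples where all three fail. We know of no earlier necessary and sufficient condition of this kind for these games.
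\item Theorem \ref{T:levy} treats L\'evy processes without regimes and quadratic costs. It orders the optimal stationary laws in the convex sense, and gives the exact uniqueness criterion for interactions through an absolute moment of order $k\geq1$. This criterion can be strictly weaker than threshold monotonicity, so regimes cannot be dropped from the necessity part of Theorem \ref{T:main}.
\item Theorem \ref{T:abel} shows that, under these conditions and for a continuous marginal cost, bounded families of discounted equilibria converge in law without passing to subsequences.
\end{itemize}
We do not characterize uniqueness at a fixed positive discount, and we do not address existence.

Some of the ideas have classical sources. Testing a difference of solutions against its increasing functions is the method of \emph{completely accretive operators} of \cite{BC}. Characterizing a class of maps by uniqueness for all data has precedents in linear complementarity, \cite{STW}, and in nonlinear circuits, \cite{SW}. Our verification lemma is a version of the maximum principle for singular controls, see \cite{CH}. Theorem \ref{T:levy} uses the correlation inequality of \cite{Harris} and \cite{EPW}; related monotonicity arguments for reflected L\'evy processes appear in \cite{KM}. The main new step is the converse of the accretivity inequalities: whenever they allow two aggregates, some noise produces both.

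The paper is organized as follows. Section \ref{S:framework} contains the framework and the main results. In Section \ref{S:comparison} we compare two optimal controls driven by the same noise. In Section \ref{S:construction} we construct noises with two equilibria and prove Theorem \ref{T:main}. Section \ref{S:levy} deals with L\'evy processes and quadratic costs, and Section \ref{S:abel} with the abelian limit. Section \ref{S:examples} is devoted to examples.

\section{Framework and main results}\label{S:framework}

\subsection{Driving processes, controls and cost functions}

All processes are defined on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\P)$ that satisfies the usual conditions.

\begin{definition}\label{D:noise}
A \emph{noise} is a c\`adl\`ag pair $(X,M)$, Markov with respect to $(\mathcal F_t)$, such that:
\begin{itemize}
\item[\rm(i)] $M$ is an irreducible Markov chain on a finite set of \emph{regimes}.
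\item[\rm(ii)] While $M=j$, the real process $X$ evolves as a L\'evy process with finite mean whose law depends on $j$. When $M$ passes from $i$ to $j$, $X$ makes an independent integrable jump whose law depends on $(i,j)$.
\item[\rm(iii)] For every $K>0$ there are a time $t$ and an initial regime for which $\P(|X_t-X_0|>K)>0$.
\end{itemize}
\end{definition}

A noise with one regime is a non-zero L\'evy process with finite mean, and we call it a \emph{L\'evy noise}.

An \emph{admissible control} is a pair $(U,D)$ of adapted, non-negative, non-decreasing, right-continuous processes with $\E(U_t+D_t)<\infty$ for all $t$. We set $U_{0-}=D_{0-}=0$. The controlled process is $X^{U,D}=X+U-D$. The unit costs $q_u,q_d>0$ are fixed throughout, and
$$
q=q_u+q_d,\qquad \bar q=\max(q_u,q_d).
$$

\begin{assumption}\label{A:cost}
The function $f\colon\R\to\R^n$ is continuous. The function $c\colon\R\times\R^n\to[0,\infty)$ is such that $c(\cdot,y)$ is strictly convex and continuously differentiable for every $y$.
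\end{assumption}

This assumption is always in force. For $y\in\R^n$ and $\epsilon>0$, the ergodic and discounted costs are
\begin{align*}
J_0(U,D,y)&=\limsup_{T\to\infty}\frac1T\E\Big(\int_0^Tc(X^{U,D}_t,y)\,dt+q_uU_T+q_dD_T\Big),\\
J_\epsilon(U,D,y)&=\E\int_{[0,\infty)}e^{-\epsilon t}\big(c(X^{U,D}_t,y)\,dt+q_u\,dU_t+q_d\,dD_t\big).
\end{align*}

A \emph{band} $B$ is a family of intervals $[a_j,b_j]$, one for each regime. The case $a_j=b_j$ is allowed only if $X$ has bounded variation in regime $j$. The \emph{reflecting control} of $B$ applies the Skorokhod reflection in $[a_j,b_j]$ while $M=j$. At time zero and at each change of regime it projects the state on the current interval. This control is admissible, and its expected increment over a unit of time is bounded uniformly in the state; see \cite{AAGP} for the L\'evy case, which applies between changes of regime.

We write $X^B$ for the reflected process. By Lemma \ref{L:ergodic}, $X^B_t$ converges in law to a variable $X^B_\infty$ whose law does not depend on the initial condition. The \emph{aggregate} of $B$ is $y^B=\E f(X^B_\infty)$.

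\begin{definition}\label{D:equilibrium}
Let $\epsilon\geq0$. A band $B$ is \emph{optimal for} $(y,\epsilon)$ if, for every initial condition, its reflecting control minimizes $J_\epsilon(\cdot,\cdot,y)$ among all admissible controls. It is an \emph{ergodic equilibrium} if it is optimal for $(y^B,0)$. It is an \emph{$\epsilon$-discounted equilibrium} if $\epsilon>0$ and it is optimal for $(y^B,\epsilon)$.
\end{definition}

For a L\'evy noise and $n=1$ this is the definition of \cite{Oliu}. We identify ergodic equilibria that have the same aggregate. By Corollary \ref{C:same} they have the same stationary law, and for a non-monotone L\'evy noise they are the same interval.

A bounded random variable $Y$ is \emph{balanced} if $\E c_x(Y,\E f(Y))=0$. For bounded variables $Y_1,Y_2$ on a common probability space we write
$$
y_l=\E f(Y_l),\qquad \Delta=Y_1-Y_2,\qquad H=c_x(Y_1,y_1)-c_x(Y_2,y_2),
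$$
and we call $y_1,y_2$ the aggregates of the pair.

\begin{definition}\label{D:threshold}
The pair $(c,f)$ is \emph{threshold monotone} if, whenever $Y_1,Y_2$ are balanced and $y_1\neq y_2$, there is $r\in\R$ such that
$$
\E\big(H\,\mathbf 1_{\{\Delta>r\}}\big)>0 .
$$
\end{definition}

Let $\I$ be the set of continuous non-decreasing functions on $\R$. We say that $(Y_1,Y_2)$ is \emph{compatible} if both variables are balanced and
\begin{equation}\label{E:compatible}
\E\big(H\,p(\Delta)\big)\leq0\qquad\text{for all }p\in\I .
\end{equation}
For balanced variables $\E H=0$, so $\E(Hp(\Delta))=\int p'(r)\E(H\mathbf 1_{\{\Delta>r\}})\,dr$ for smooth $p$. Moreover $\mathbf 1_{(r,\infty)}$ is a bounded pointwise limit of functions in $\I$. Hence $(c,f)$ is threshold monotone if and only if every compatible pair has $y_1=y_2$. Displacement monotonicity uses only the test function $p(u)=u$.

\subsection{Main results}

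\begin{theorem}\label{T:main}
Under Assumption \ref{A:cost}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For every noise there is at most one ergodic equilibrium.
\item[\rm(ii)] There is at most one ergodic equilibrium for every noise that has at most $4n+4$ regimes and is zero or compound Poisson in each of them.
\item[\rm(iii)] The pair $(c,f)$ is threshold monotone.
\item[\rm(iv)] For all $y_1\neq y_2$ and $L>0$ there are $p\in\I$, $\beta\in\R$ and $\alpha_1,\alpha_2\in\R^n$ such that, for all $x_1,x_2\in[-L,L]$,
\begin{multline}\label{E:certificate}
\big(c_x(x_1,y_1)-c_x(x_2,y_2)\big)\,p(x_1-x_2)+\beta c_x(x_1,y_1)\\
+\alpha_1\cdot(f(x_1)-y_1)+\alpha_2\cdot(f(x_2)-y_2)>0 .
\end{multline}
\end{itemize}
More precisely, two vectors are the aggregates of ergodic equilibria for one and the same noise if and only if they are the aggregates of a compatible pair.
\end{theorem}

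For bounded variables, $Y\cx Y'$ means that $\E\varphi(Y)\leq\E\varphi(Y')$ for all convex $\varphi\colon\R\to\R$.

\begin{theorem}\label{T:levy}
Let $n=1$ and $c(x,y)=h(y)x^2$, where $h$ is positive and continuous.
\begin{itemize}
\item[\rm(i)] For a L\'evy noise, let $B^l$ be optimal for $(y_l,0)$, $l=1,2$, where $h(y_1)\geq h(y_2)$. Then
$$
X^{B^1}_\infty\cx X^{B^2}_\infty\qquad\text{and}\qquad h(y_2)X^{B^2}_\infty\cx h(y_1)X^{B^1}_\infty .
$$
\item[\rm(ii)] If $f$ is convex and $h$ is non-decreasing on $f(\R)$, every L\'evy noise has at most one ergodic equilibrium.
\item[\rm(iii)] Let $f(x)=|x|^k$ with $k\geq1$. Every L\'evy noise has at most one ergodic equilibrium if and only if $y\mapsto y^{1/k}h(y)$ is strictly increasing on $[0,\infty)$. If it is not, some symmetric compound Poisson process has two.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T:abel}
Fix a noise and let $c_x$ be jointly continuous. Assume either that $(c,f)$ is threshold monotone, or that the noise is L\'evy and the uniqueness condition of Theorem \ref{T:levy}{\rm(ii)} or {\rm(iii)} holds. For $0<\epsilon<\epsilon_0$ let $B^\epsilon$ be an $\epsilon$-discounted equilibrium, and suppose that all these bands lie in one bounded interval. Then $X^{B^\epsilon}_\infty$ converges in law as $\epsilon\to0$. If an ergodic equilibrium exists, the limit is its stationary law.
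\end{theorem}

For L\'evy noises, conditions for the existence of both kinds of equilibria and for the uniform bound on the bands are given in \citet[Sections 2 and 3]{Oliu}. Our proofs do not use them.

\section{Comparison of two optimal bands}\label{S:comparison}

In this section $B^1,B^2$ are two bands contained in $[-L,L]$ and driven by the same noise. Their reflecting controls are $(U^l,D^l)$, and $Y^l=X^{B^l}$.

\subsection{Ergodic results}

\begin{lemma}\label{L:ergodic}
The law of the Markov process $(Y^1_t,Y^2_t,M_t)$ converges in total variation as $t\to\infty$. The limit does not depend on the initial state.
\end{lemma}

\begin{proof}
Let $Y\leq Y'$ be two processes reflected in the same band, with the same noise and different starting points. Once they meet they stay together. Suppose that they have not met by time $t$. Then $Y'$ has not been at the lower barrier and $Y$ has not been at the upper one. So on $(0,t]$ the process $Y'$ has not been pushed up and $Y$ has not been pushed down. Therefore
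$$
-2L\leq Y'_t-Y'_0\leq X_t-X_0\leq Y_t-Y_0\leq2L .
$$

By Definition \ref{D:noise}(iii), there are a regime $j$ and a time $t$ such that $|X_t-X_0|>2L$ with positive probability when starting from $j$. Run two copies of the triple independently up to time $1$. If both are then in regime $j$, continue with the same noise. The copies agree at time $1+t$ with a probability that is bounded below uniformly in their initial states. Hence the transition kernel at time $1+t$ is a strict contraction in total variation, and the lemma follows.
\end{proof}

We denote by $(Y_1,Y_2)$ a pair with the limit law of $(Y^1_t,Y^2_t)$.

Let $A$ be an additive functional of the triple and of the increments of the noise, whose expected variation over a unit of time is bounded uniformly in the state. Then $\E(A_{m+1}-A_m\mid\mathcal F_m)$ is a fixed bounded function of the state at time $m$. By the lemma, $\E A_T/T$ converges. In particular, the upper limit that defines $J_0$ is a limit for reflecting controls.

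\subsection{The basic inequality}

\begin{proposition}\label{P:inequality}
Let $B^l$ be optimal for $(y_l,\epsilon_l)$, where $y_l\in\R^n$ and $\epsilon_l\geq0$ are arbitrary. Then $|\E c_x(Y_l,y_l)|\leq\epsilon_l\bar q$, and for every $p\in\I$,
\begin{equation}\label{E:basic}
\E\Big(\big(c_x(Y_1,y_1)-c_x(Y_2,y_2)\big)p(Y_1-Y_2)\Big)\leq(\epsilon_1+\epsilon_2)\,\bar q\,\E|p(Y_1-Y_2)| .
\end{equation}
\end{proposition}

\begin{proof}
The idea is to let each player copy a fraction of the actions of the other. This does not change the sum of their control costs.

By uniform approximation and scaling we may assume that $p\in C^1$ and $0\leq p'\leq1$. Start both processes from the same initial condition. The process $\Delta_t=Y^1_t-Y^2_t$ has bounded variation, and the chain rule gives
$$
dp(\Delta_t)=\theta_t\,d\Delta_t,\qquad \theta_t=\int_0^1p'\big(\Delta_{t-}+u(\Delta_t-\Delta_{t-})\big)\,du\in[0,1].
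$$
Define
$$
K^l=q_uU^l+q_dD^l,\qquad A_T=\int_{(0,T]}\theta_t\,d(K^2-K^1)_t,\qquad \vartheta=\lim_{T\to\infty}\frac{\E A_T}{T}.
$$
We claim that
\begin{equation}\label{E:half}
\E\big(c_x(Y_1,y_1)p(Y_1-Y_2)\big)\leq\vartheta+\epsilon_1\bar q\,\E|p(Y_1-Y_2)| .
\end{equation}

Suppose first that $\epsilon_1=0$, and let $s\in(0,1]$. On $(0,\infty)$ use the control
$$
d\tilde U=(1-s\theta)\,dU^1+s\theta\,dU^2,\qquad d\tilde D=(1-s\theta)\,dD^1+s\theta\,dD^2 .
$$
With a suitable initial jump, it is admissible and produces the state $Y^1_t-sp(\Delta_t)$. All the time averages involved converge, so the optimality of $B^1$ gives
$$
\E c\big(Y_1-sp(Y_1-Y_2),y_1\big)-\E c(Y_1,y_1)+s\vartheta\geq0 .
$$
Dividing by $s$ and letting $s\to0$ proves \eqref{E:half}.

Now let $\epsilon=\epsilon_1>0$. Fix $T$ and take $0<s\leq e^{-\epsilon T}$. Consider the state
$$
Y^1_t-se^{\epsilon t}p(\Delta_t)\mathbf 1_{\{t<T\}} .
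$$
To produce it, use on $(0,T)$ the previous control with $se^{\epsilon t}$ in place of $s$. Add the drift $-s\epsilon e^{\epsilon t}p(\Delta_t)\,dt$, and two jumps at times $0$ and $T$. The discounted control cost increases by at most $s\,\E C_T$, where
$$
C_T=A_{T-}+\epsilon\bar q\int_0^T|p(\Delta_t)|\,dt+2\bar q\max_{[-2L,2L]}|p| .
$$
By optimality, letting $s\to0$,
$$
\E\int_0^Tc_x(Y^1_t,y_1)p(\Delta_t)\,dt\leq\E C_T .
$$
Dividing by $T$ and letting $T\to\infty$ proves \eqref{E:half} in this case too.

The same argument applies to the second band, perturbed in the direction $+p(\Delta_t)$. It gives
$$
-\E\big(c_x(Y_2,y_2)p(Y_1-Y_2)\big)\leq-\vartheta+\epsilon_2\bar q\,\E|p(Y_1-Y_2)| .
$$
Adding this to \eqref{E:half} yields \eqref{E:basic}. For $p\equiv\pm1$ we have $\vartheta=0$, and the two inequalities give the bounds on $\E c_x(Y_l,y_l)$.
\end{proof}

\begin{corollary}\label{C:same}
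If $B^1,B^2$ are ergodic equilibria, then $(Y_1,Y_2)$ is compatible. If their aggregates are equal, then $Y_1=Y_2$ almost surely. If in addition the noise is a non-monotone L\'evy process, then $B^1=B^2$.
\end{corollary}

\begin{proof}
The first claim is Proposition \ref{P:inequality} with $\epsilon_1=\epsilon_2=0$. The second follows by taking $p(u)=u$, because $c_x(\cdot,y)$ is strictly increasing.

For the third, consider a band $[a,b]$. Since $X$ is not a subordinator, the reflected process started at $b$ reaches $a$ before some time $t$ with positive probability. By right continuity it spends a positive expected time in $[a,a+\delta)$ before $t+1$, for each $\delta>0$. By monotonicity the same lower bound holds for every starting point. So $a$ is the minimum of the support of the stationary law. In the same way $b$ is its maximum.
\end{proof}

\section{Noises with two equilibria}\label{S:construction}

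We now prove the converse of the first claim of Corollary \ref{C:same}. We reduce a compatible pair to finitely many atoms. We then use the atoms as regimes, and choose the rates and the jumps so that both coordinates satisfy the maximum principle.

\subsection{Verification}

\begin{lemma}\label{L:verification}
Let $B$ be a band with reflecting control $(U,D)$, and suppose that $c_x(\cdot,y)$ vanishes somewhere. Suppose that for each initial condition there is an adapted c\`adl\`ag process $P$ with values in $[-q_u,q_d]$ such that
\begin{itemize}
\item[\rm(i)] $N_t=P_t+\int_0^tc_x(X^B_s,y)\,ds$ is a martingale;
\item[\rm(ii)] on $(0,\infty)$, $P=-q_u$ holds $dU$-a.e.\ and $P=q_d$ holds $dD$-a.e.
\end{itemize}
Then $B$ is optimal for $(y,0)$.
\end{lemma}

\begin{proof}
Let $(U',D')$ be admissible with finite ergodic cost. Put $Z=X^{U',D'}-X^B$, with $Z_{0-}=0$. The process $Z$ is adapted and has integrable variation on $[0,T]$, and $N$ is bounded there. Hence $\E\int_{[0,T]}(N_T-N_t)\,dZ_t=0$. By convexity and Fubini's theorem,
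\begin{align*}
\E\int_0^T\big(c(X^{U',D'}_t,y)-c(X^B_t,y)\big)dt
&\geq\E\int_{[0,T]}\Big(\int_t^Tc_x(X^B_s,y)\,ds\Big)dZ_t\\
&=\E\int_{[0,T]}P_t\,dZ_t-\E(P_TZ_T).
\end{align*}
By (ii) and the bounds on $P$,
$$
\int_{[0,T]}P_t\,dZ_t\geq q_u(U_T-U'_T)+q_d(D_T-D'_T)-2\bar q(U_0+D_0).
$$
So the expected cost of $(U',D')$ on $[0,T]$ is at least that of $(U,D)$, minus $\bar q\E|Z_T|$ and a constant.

The function $c(\cdot,y)$ is strictly convex and has a minimum, so it grows at least linearly. The finiteness of the ergodic cost then gives $\liminf_{T\to\infty}\E|Z_T|<\infty$. Since the average cost of $(U,D)$ converges, $J_0(U',D',y)\geq J_0(U,D,y)$.
\end{proof}

\subsection{Reduction to finitely many atoms}

Fix $y_1,y_2\in\R^n$. For $z=(x_1,x_2)\in\R^2$ write
$$
g_l(z)=c_x(x_l,y_l),\qquad H(z)=g_1(z)-g_2(z),\qquad\Delta(z)=x_1-x_2 .
$$
A \emph{block} is a probability measure $\nu$ on $\R^2$ with $\int H\,d\nu=0$ that has one of two forms. Either it is a point mass, or it charges exactly two points $z^\pm=(x_1^\pm,x_2^\pm)$ such that, for some ordering $(i,j)$ of $\{1,2\}$,
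\begin{equation}\label{E:block}
g_j(z^-)<g_i(z^-)<g_i(z^+)<g_j(z^+),\qquad x_i^+-x_i^-\geq x_j^+-x_j^- .
\end{equation}

\begin{lemma}\label{L:blocks}
Suppose that there is a compatible pair with aggregates $y_1,y_2$. Then there is a convex combination $\rho$ of at most $2n+2$ blocks such that
\begin{equation}\label{E:moments}
\int g_1\,d\rho=0,\qquad\int f(x_l)\,\rho(dz)=y_l,\quad l=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_0$ be the law of the pair. The measures $\rho_\pm=\max(\pm H,0)\rho_0$ have the same mass. By \eqref{E:compatible}, $\Delta$ is stochastically smaller under $\rho_+$ than under $\rho_-$. Take the quantile coupling of these two laws of $\Delta$ and disintegrate. We obtain a measure $\Gamma(dz,dz')$ with marginals $\rho_+$ and $\rho_-$, carried by the pairs with
$$
H(z)>0>H(z'),\qquad\Delta(z)\leq\Delta(z').
$$
Therefore
$$
\rho_0=\mathbf 1_{\{H=0\}}\rho_0+\int\Big(\frac{\delta_z}{H(z)}+\frac{\delta_{z'}}{|H(z')|}\Big)\Gamma(dz,dz').
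$$
Each two-point measure in the integral gives mean zero to $H$. We check that it satisfies \eqref{E:block}, using that $g_l$ is a strictly increasing function of $x_l$.

If $x_1'\geq x_1$, then $g_2(z')>g_1(z')\geq g_1(z)>g_2(z)$. Hence $x_1'-x_1\geq x_2'-x_2>0$, and \eqref{E:block} holds with $z^+=z'$ and $i=1$. If $x_1'<x_1$, then $x_2-x_2'\geq x_1-x_1'>0$. Hence $g_1(z')<g_2(z')<g_2(z)<g_1(z)$, and \eqref{E:block} holds with $z^+=z$ and $i=2$.

So $\rho_0$ is a mixture of blocks, and it satisfies the $2n+1$ linear conditions \eqref{E:moments}. The mean of a bounded random vector belongs to the convex hull of its values \citep{Richter}. By Carath\'eodory's theorem, $2n+2$ blocks suffice.
\end{proof}

\subsection{Construction of the noise}

\begin{proposition}\label{P:realization}
Let $\rho$ be a convex combination of $m$ blocks that satisfies \eqref{E:moments}. There is a noise with at most $2m$ regimes, zero or compound Poisson in each of them, that has ergodic equilibria $B^1,B^2$ with aggregates $y_1,y_2$.
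\end{proposition}

\begin{proof}
The regimes are the atoms of the blocks, where atoms of different blocks are counted separately. A regime $s$ has a mass $w(s)>0$ in $\rho$, and coordinates $x_1(s),x_2(s)$. For each block, the number
$$
\gamma=\sum_{s\text{ in the block}}w(s)g_l(s)
$$
does not depend on $l$. These numbers add up to zero.

\medskip\noindent\emph{Step 1: flows.}
We look for values $R_1(s),R_2(s)\in[-1,1]$ and flows $F(s,s')\geq0$ such that inflow equals outflow at each regime and
\begin{equation}\label{E:drift}
\sum_{s'}F(s,s')\big(R_l(s')-R_l(s)\big)=-w(s)g_l(s),\qquad l=1,2 .
\end{equation}
Some regimes will be called \emph{top} and have $R_1=R_2=1$. Some will be called \emph{bottom} and have $R_1=R_2=-1$. For \eqref{E:drift} it is enough to specify how much flow is sent to the top and to the bottom. We distribute these flows afterwards.

Consider a block with $\gamma\geq0$. If it is a point mass, its regime is top and sends the flow $\gamma/2$ to the bottom. Then \eqref{E:drift} holds there.

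If it has two points, the regime $z^+$ is top. Put
$$
w=w(z^-),\qquad u=\max\big(g_i(z^-),0\big),\qquad v=\max\big(-g_j(z^-),0\big).
$$
Since $g_j(z^-)<g_i(z^-)$, we have $u+v>0$. Define
$$
R_l(z^-)=\frac{2g_l(z^-)+v-u}{u+v}.
$$
Then $-1\leq R_j(z^-)<R_i(z^-)\leq1$. Moreover $R_i(z^-)=1$ if $u>0$, and $R_j(z^-)=-1$ if $v>0$. Thus
\begin{equation}\label{E:boundary}
R_i(z^-)=1\quad\text{or}\quad R_j(z^-)=-1 .
\end{equation}
The flows out of this block are
$$
\begin{array}{ll@{\qquad}ll}
z^+\to z^-: & w(u+v)/2, & z^+\to\text{bottom}: & (\gamma-wu)/2,\\[1mm]
z^-\to\text{top}: & wv/2, & z^-\to\text{bottom}: & wu/2 .
\end{array}
$$
They are non-negative. Indeed $\gamma-wu=\gamma$ if $u=0$, and $\gamma-wu=w(z^+)g_i(z^+)>0$ if $u>0$. At $z^-$ inflow equals outflow, and the left side of \eqref{E:drift} is
$$
\frac w2\big(v-u-(u+v)R_l(z^-)\big)=-wg_l(z^-).
$$
At $z^+$ it is
$$
\frac{w(u+v)}2\big(R_l(z^-)-1\big)-(\gamma-wu)=wg_l(z^-)-\gamma=-w(z^+)g_l(z^+).
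$$

For a block with $\gamma<0$, change the signs of all $x_l$ and $g_l$. This exchanges $z^+$ and $z^-$ and preserves \eqref{E:block}. Apply the rule above, then change the signs of the $R_l$ and exchange top and bottom.

Put $wv=0$ for point masses. The total flow sent to the top is
$$
\sum_{\gamma\geq0}\frac{wv}2+\sum_{\gamma<0}\frac{|\gamma|}2=\sum_{\gamma\geq0}\frac{wv+\gamma}2 .
$$
The right side is the sum of the outflows of the top regimes. We distribute each flow sent to the top in proportion to these outflows, and we do the same for the bottom. Now inflow equals outflow everywhere. If there is no bottom regime, then every $\gamma$ is zero, and no flow is sent to the bottom.

Finally, add a unit flow in both directions between any two top regimes, and between any two bottom regimes. This affects neither the balance nor \eqref{E:drift}. The graph of positive flows is now strongly connected, for three reasons. There is at least one top regime. If there is a bottom regime, both signs of $\gamma$ occur, so the two classes communicate. Every other regime is entered from one of these classes and leads to one of them.

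\medskip\noindent\emph{Step 2: the chain.}
Let $M$ jump from $s$ to $s'$ at rate $2F(s,s')/(qw(s))$. This chain is irreducible and its invariant law is $w$. Set
$$
P_l(s)=\frac{q_d-q_u}2+\frac q2R_l(s)\in[-q_u,q_d].
$$
By \eqref{E:drift}, the process $P_l(M_t)+\int_0^tg_l(M_s)\,ds$ is a martingale.

\medskip\noindent\emph{Step 3: the jumps.}
Let $B^l$ be the band whose interval in regime $s$ is the point $x_l(s)$. Suppose that $X$ jumps by $\xi$ at a transition $s\to s'$. Then the $l$-th control pushes by
$$
x_l(s')-x_l(s)-\xi .
$$
We choose $\xi$ so that this is positive only if $R_l(s')=-1$, and negative only if $R_l(s')=1$.

Take $\kappa>2\max_{l,s}|x_l(s)|$. Let $\xi=\kappa$ if $s'$ is top, and $\xi=-\kappa$ if $s'$ is bottom. Up to the change of signs, the only other transitions are those from $z^+$ to $z^-$ in a block with $\gamma\geq0$. Put $\delta_l=x_l^--x_l^+$, so that $\delta_i\leq\delta_j$ by \eqref{E:block}. By \eqref{E:boundary}, one of the following choices is available.
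\begin{itemize}
\item If $R_i(z^-)=1$, take $\xi=\delta_j$. Control $j$ does not act, and control $i$ pushes by $\delta_i-\delta_j\leq0$.
\item If $R_j(z^-)=-1$, take $\xi=\delta_i$. Control $i$ does not act, and control $j$ pushes by $\delta_j-\delta_i\geq0$.
\end{itemize}
Between transitions, let $X$ be a standard Poisson process in the top regimes, and constant in the others. Both controls undo these unit jumps by pushing down, which is allowed because $R_1=R_2=1$ there. These jumps also ensure Definition \ref{D:noise}(iii).

We have $X^{B^l}_t=x_l(M_t)$, so $y^{B^l}=y_l$ by \eqref{E:moments}. The function $c_x(\cdot,y_l)$ vanishes somewhere because $\int g_l\,d\rho=0$. Lemma \ref{L:verification} applies with the process $P_l(M_t)$, and shows that $B^l$ is an ergodic equilibrium.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

\begin{proof}[Proof of Theorem \ref{T:main}]
By Corollary \ref{C:same}, two ergodic equilibria for the same noise yield a compatible pair with the same aggregates. Conversely, by Lemma \ref{L:blocks} and Proposition \ref{P:realization}, the aggregates of a compatible pair are those of ergodic equilibria for a noise as in (ii). This proves the last statement and the equivalence of (i), (ii) and (iii).

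Fix $y_1\neq y_2$ and $L>0$. As $p,\beta,\alpha_1,\alpha_2$ vary, the left sides of \eqref{E:certificate} form a convex cone $\mathcal C$ in $C([-L,L]^2)$. A probability measure on $[-L,L]^2$ is non-positive on $\mathcal C$ if and only if it is the law of a compatible pair with aggregates $y_1,y_2$.

No such measure exists if $\mathcal C$ contains a strictly positive function. Otherwise $\mathcal C$ is disjoint from the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems then provide a non-zero positive measure that is non-positive on $\mathcal C$. Hence (iii) and (iv) are equivalent.
\end{proof}

\section{L\'evy processes with quadratic costs}\label{S:levy}

When there is only one regime, the independence of the increments imposes a further constraint on the pair $(Y_1,Y_2)$.

\subsection{Convex order}

\begin{lemma}\label{L:association}
Let $X$ be a L\'evy noise. Let $B^1,B^2$ be bands of lengths $d_1,d_2$, with limit pair $(Y_1,Y_2)$. If $(i,j)$ is an ordering of $\{1,2\}$ with $d_i\leq d_j$, then
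\begin{equation}\label{E:association}
\Cov\big(p(Y_i),Y_j-Y_i\big)\geq0\qquad\text{for all }p\in\I .
\end{equation}
\end{lemma}

\begin{proof}
The claim is trivial if $d_i=0$. By translation we may assume that the bands are $[0,d_i]$ and $[0,d_j]$, and that both processes start at zero. Let $\Lambda_d$ be the projection on $[0,d]$.

Suppose first that the driving path is piecewise constant. Let $z$ be the state in the narrower band, and $z+\delta$ the state in the wider one. A jump $\xi$ acts on $(z,\delta)$ by
$$
z'=\Lambda_{d_i}(z+\xi),\qquad\delta'=\Lambda_{d_j}(z+\xi+\delta)-\Lambda_{d_i}(z+\xi).
$$
Let $0\leq\delta\leq d_j-d_i$. Clearly $\delta'$ is non-decreasing in $\delta$. It is also non-decreasing in $z+\xi$. Indeed, it equals $\delta$ when $z+\xi\in[0,d_i]$, and on each of the two remaining half-lines the subtracted term is constant. Letting $\xi\to\pm\infty$ shows that $0\leq\delta'\leq d_j-d_i$.

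By induction, after finitely many jumps both $z$ and $\delta$ are non-decreasing functions of each jump. Two bounded non-decreasing functions of independent random variables have non-negative covariance \citep{EPW}. So $\Cov(p(z),\delta)\geq0$ when the jumps are the increments of $X$ on a partition of $[0,t]$.

As the mesh tends to zero, the discretized paths converge to $X$ in the Skorokhod topology on $[0,t]$. The two-sided reflection map is continuous for this topology \citep{KLRS}, and so is evaluation at $t$. This gives the inequality at time $t$. We conclude by Lemma \ref{L:ergodic}.
\end{proof}

\begin{lemma}\label{L:convex}
Let $h_1\geq h_2>0$. Let $Y_1,Y_2$ be bounded and centred, with
\begin{equation}\label{E:quadratic}
\E\big((h_1Y_1-h_2Y_2)\,p(Y_1-Y_2)\big)\leq0\qquad\text{for all }p\in\I .
\end{equation}
Then $h_2Y_2\cx h_1Y_1$. If \eqref{E:association} also holds for one of the two orderings, then $Y_1\cx Y_2$.
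\end{lemma}

\begin{proof}
If $h_1=h_2$, the choice $p(u)=u$ gives $Y_1=Y_2$. So let $h_1>h_2$. It is enough to test with convex functions $\varphi\in C^1$.

Put $\lambda=h_2/h_1$ and $V=h_2(Y_2-Y_1)/(1-\lambda)$. Then
$$
h_2Y_2=\lambda h_1Y_1+(1-\lambda)V,\qquad h_1Y_1-h_2Y_2=(1-\lambda)(h_1Y_1-V).
$$
The variable $-\varphi'(V)$ is a continuous non-decreasing function of $Y_1-Y_2$. By convexity and \eqref{E:quadratic},
$$
\E\varphi(h_1Y_1)-\E\varphi(V)\geq\E\big(\varphi'(V)(h_1Y_1-V)\big)\geq0 .
$$
Hence
$$
\E\varphi(h_2Y_2)\leq\lambda\E\varphi(h_1Y_1)+(1-\lambda)\E\varphi(V)\leq\E\varphi(h_1Y_1).
$$

If \eqref{E:association} holds with $(i,j)=(1,2)$, then
$$
\E\varphi(Y_2)-\E\varphi(Y_1)\geq\E\big(\varphi'(Y_1)(Y_2-Y_1)\big)\geq0 .
$$
If it holds with $(i,j)=(2,1)$, then $\E(Y_2(Y_1-Y_2))\geq0$. With $p(u)=u$, inequality \eqref{E:quadratic} reads
$$
h_1\E(Y_1-Y_2)^2+(h_1-h_2)\E\big(Y_2(Y_1-Y_2)\big)\leq0 .
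$$
So $Y_1=Y_2$ in this case.
\end{proof}

\begin{corollary}\label{C:levy}
Under the uniqueness condition of Theorem \ref{T:levy}{\rm(ii)} or {\rm(iii)}, every compatible pair that satisfies \eqref{E:association} for one of the orderings has $y_1=y_2$.
\end{corollary}

\begin{proof}
Compatibility is symmetric in the two variables, as one sees by replacing $p(u)$ with $-p(-u)$. Suppose that $y_1\neq y_2$, and write $h_l=h(y_l)$.

In case (ii), label the pair so that $y_1>y_2$. Then $h_1\geq h_2$, and Lemma \ref{L:convex} gives $y_1=\E f(Y_1)\leq\E f(Y_2)=y_2$. This is a contradiction.

In case (iii), label it so that $h_1\geq h_2$. Lemma \ref{L:convex} gives $y_1<y_2$ and $h_2^ky_2\leq h_1^ky_1$. This contradicts the strict monotonicity of $y^{1/k}h(y)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:levy}}

\begin{proof}[Proof of Theorem \ref{T:levy}]
By Proposition \ref{P:inequality}, the limit pair in (i) is centred and satisfies \eqref{E:quadratic}. So (i) follows from Lemmas \ref{L:association} and \ref{L:convex}. Statement (ii) and the sufficiency in (iii) follow from Corollary \ref{C:same}, Lemma \ref{L:association} and Corollary \ref{C:levy}.

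For the necessity in (iii), note that $r\mapsto rh(r^k)$ is continuous, vanishes at zero and is positive on $(0,\infty)$. If it is not strictly increasing, there are $0<r_1<r_2$ with
$$
2r_1h(r_1^k)=2r_2h(r_2^k)=:\gamma .
$$
Let $X$ jump by $2r_2$ and by $-2r_2$, each at rate $\gamma/q$. Reflect it in $[-r_l,r_l]$. Every jump sends the state to the corresponding endpoint, so the aggregate is $y_l=r_l^k$. On $[-r_l,r_l]$ define
$$
V_l(x)=\frac{q_d-q_u}2+\frac{qx}{2r_l}.
$$
Then $V_l(-r_l)=-q_u$ and $V_l(r_l)=q_d$. The generator of the reflected process maps $V_l$ to
$$
\frac\gamma q\big(V_l(r_l)+V_l(-r_l)-2V_l(x)\big)=-\frac{\gamma x}{r_l}=-c_x(x,y_l).
$$
We apply Lemma \ref{L:verification}, taking for $P$ the function $V_l$ evaluated along the reflected process. It shows that both intervals are ergodic equilibria.
\end{proof}

\section{The abelian limit}\label{S:abel}

\begin{proof}[Proof of Theorem \ref{T:abel}]
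If there is an ergodic equilibrium, call it $B^0$ and allow the value $\epsilon=0$ in what follows. Take two sequences $\epsilon_m,\epsilon'_m\to0$ along which the stationary laws converge weakly, to $\pi_1$ and $\pi_2$. By compactness it is enough to prove that $\pi_1=\pi_2$.

Along a subsequence, the limit pairs of the bands $B^{\epsilon_m},B^{\epsilon'_m}$ converge in law to a bounded pair $(Y_1,Y_2)$ with marginals $\pi_1,\pi_2$. Their aggregates converge to $y_l=\E f(Y_l)$. As $c_x$ is jointly continuous, we can pass to the limit in Proposition \ref{P:inequality}. Hence $(Y_1,Y_2)$ is compatible.

If $(c,f)$ is threshold monotone, this gives $y_1=y_2$. In the L\'evy case, pass to a further subsequence along which the lengths of the two bands are always in the same order. Then \eqref{E:association} holds in the limit, and Corollary \ref{C:levy} gives $y_1=y_2$.

In both cases, \eqref{E:compatible} with $p(u)=u$ and the strict convexity of $c(\cdot,y_1)$ imply that $Y_1=Y_2$.
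\end{proof}

\section{Examples}\label{S:examples}

We first recover the classical conditions. We then consider the two interactions used in the examples of \cite{Oliu}.

\subsection{The classical conditions}

Let $Y_1,Y_2$ be bounded, with $y_1\neq y_2$. Then $\P(\Delta\neq0)>0$.

\emph{Strict displacement monotonicity} says that $\E(H\Delta)>0$ for such pairs. So it implies threshold monotonicity.

The \emph{Lasry--Lions condition} says that
$$
\E\big(c(Y_1,y_1)-c(Y_2,y_1)+c(Y_2,y_2)-c(Y_1,y_2)\big)\geq0 .
$$
By strict convexity the left side is smaller than $\E(H\Delta)$. So this condition also implies threshold monotonicity.

The \emph{order hypothesis} is that $n=1$, $f$ is non-decreasing and $c_x(x,\cdot)$ is non-decreasing. If $y_1>y_2$, then $\P(\Delta>0)>0$, and $H>0$ on $\{\Delta>0\}$. So Definition \ref{D:threshold} holds with $r=0$. The case $y_1<y_2$ follows by the symmetry of compatibility.

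\subsection{Interaction through the second moment}

Let $c(x,y)=h(y)x^2$ and $f(x)=x^2$, with $h$ positive and continuous. By the Cauchy--Schwarz inequality,
$$
\E(H\Delta)\geq2\big(h(y_1)\sqrt{y_1}-h(y_2)\sqrt{y_2}\big)\big(\sqrt{y_1}-\sqrt{y_2}\big).
$$
Together with Theorem \ref{T:levy}(iii), this shows that the criteria for L\'evy noises and for all noises agree. Both say that $\sqrt y\,h(y)$ is strictly increasing. For $h(y)=1+|y|$, the uniqueness obtained by computation for stable processes in \citet[Section 5.2]{Oliu} therefore holds for every noise.

\subsection{Interaction through the first absolute moment}

Here the two criteria differ.

\begin{proposition}\label{P:absolute}
Let $c(x,y)=h(y)x^2$ and $f(x)=|x|$, with $h$ positive and continuous. Every noise has at most one ergodic equilibrium if and only if, on $(0,\infty)$, the function $yh(y)$ is strictly increasing and the function $h(y)/y$ is non-increasing.
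\end{proposition}

\begin{proof}
Write $h_l=h(y_l)$. Assume both conditions. Let $(Y_1,Y_2)$ be compatible with $y_1\neq y_2$, labelled so that $h_1\geq h_2$. We have
$$
H/2=h_2\Delta+(h_1-h_2)Y_1=h_1\Delta+(h_1-h_2)Y_2 .
$$
Let $p$ tend to the sign function in \eqref{E:compatible}, and use $\E|\Delta|\geq|y_1-y_2|$. We obtain
$$
h_2|y_1-y_2|\leq(h_1-h_2)y_1,\qquad h_1|y_1-y_2|\leq(h_1-h_2)y_2 .
$$
In particular $y_1,y_2>0$. If $y_2>y_1$, the first inequality gives $h_2y_2\leq h_1y_1$, a contradiction. If $y_1>y_2$, then $h_2/h_1\geq y_2/y_1$. The second inequality then gives $y_1-y_2\leq(y_1-y_2)y_2/y_1$, again a contradiction. So $(c,f)$ is threshold monotone, and Theorem \ref{T:main} applies.

The first condition is necessary by Theorem \ref{T:levy}(iii). Suppose that the second fails. Then for some $\delta>0$ there is an interval on which the increment of $\log h$ is $1+\delta$ times the increment of $\log y$. By subdividing it, we find $0<y_2<y_1$ with $t=\log(y_1/y_2)$ arbitrarily small and $\log(h_1/h_2)\geq(1+\delta)t$. For small $t$ we have $e^t<2-e^{-(1+\delta)t}$. So $\beta=1-h_2/h_1$ satisfies $1<y_1/y_2<1+\beta$.

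Choose $\eta\in(0,1/2)$ with $y_1/y_2=1+(1-2\eta)\beta$. Let $S$ be a symmetric sign, and let $I$ be an independent Bernoulli variable with mean $\eta$. Define
$$
Y_2=SIy_2/\eta,\qquad Y_1=Y_2-S\beta y_2 .
$$
Both variables are symmetric, hence balanced, and $\E|Y_l|=y_l$. The difference $\Delta$ is a function of $S$, and
$$
\E(H\mid S)=2Sy_2\big(h_1(1-\beta)-h_2\big)=0 .
$$
So the pair is compatible, and Theorem \ref{T:main} provides a noise with two equilibria.
\end{proof}

For $h(y)=1+y^2$, every L\'evy noise has at most one ergodic equilibrium, while some regime-switching noise has two.

For $h(y)=1+|y|$, which is the cost in \citet[Section 5.1]{Oliu}, uniqueness holds for every noise. None of the three classical conditions applies to this cost. The order hypothesis fails because $f$ is not monotone. For the other two, take $S$ and $I$ as above, and put
$$
Y_2=SI/\eta,\qquad Y_1=Y_2+S(1-11I).
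$$
Then $y_2=1$. As $\eta\to0$ we have $y_1\to2$ and $\E(H\Delta)\to2(3-10)<0$. So the cost is neither displacement monotone nor Lasry--Lions monotone.

\end{document}
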